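\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear,semicolon]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Price}{Price}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\errB}{\err_{\mathrm{Bayes}}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\good}{\mathrm{good}}
\newcommand{\bad}{\mathrm{bad}}

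\title{The Price of Cross-Entropy in Fair Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to obtain a fair classifier is to minimize cross-entropy over representations that are independent of group membership. Under this constraint the loss decides which information is discarded, so the resulting error may exceed the inherent tradeoff of demographic parity. This paper determines when that happens and by how much. We first characterize all pairs of training and target losses that are consistent under the constraint. With three or more classes, a loss always attains the minimum fair error only if its Bayes risk is that of the 0-1 loss, up to scaling and an affine term. No strictly proper loss qualifies. Our main result is the exact order of the worst-case ratio between the error of a cross-entropy-optimal fair representation and the minimum fair error. With $m$ groups and $k$ classes, it is $\Theta(\ln\ln n/\ln\ln\ln n)$, where $n=\min(m,k)$. The upper bound extends to approximate minimizers and replaces the logarithmic factor given by Fano's inequality. The ratio is bounded by an absolute constant with two groups, two classes, or noiseless labels. It diverges only when many groups, many classes, and label noise are present together.
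\end{abstract}

\section{Introduction}

Many fair classifiers are built by training a model to predict the label while forcing its internal representation, or its output score, to be independent of the demographic group~\citep{zemel,edwards,madras}. Every classifier placed on such a representation satisfies \textit{demographic parity} (DP). The prediction loss used in training is usually cross-entropy, whereas the model is judged by its error rate.

Some error is unavoidable. \citet{xian} identified the minimum error under DP with the value of a Wasserstein-barycenter problem, allowing any number of groups and classes as well as noisy labels. They also showed that it is attained by post-processing the Bayes score. Their motivation was to separate this \textit{inherent tradeoff} from the error that a particular algorithm adds. Their theorem supplies the benchmark, and raises the other half of the question: how much error is added by training under the constraint?

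For unconstrained classification, the choice of cross-entropy adds nothing, since its minimizer is the Bayes score. Under DP with two classes the same is true, because one fair representation is optimal for all losses at once~\citep{he,gaucher,strack}. With more classes, such a representation need not exist. The bound that follows from classical results comes from Fano's inequality, and loses a factor of order $\ln(k/\err^*)$, where $k$ is the number of classes and $\err^*$ is the minimum fair error. We determine the correct factor up to a constant.

\paragraph{Contributions.}
We study randomized, attribute-aware representations at the population level, so that any added error is due to the objective alone.
\begin{enumerate}
\item We characterize the training losses that are consistent under DP for any given target loss (Section~\ref{sec:char}). For the error rate with $k\ge3$, this excludes every strictly proper loss.

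\item We show that a fair representation with excess cross-entropy $\Ex$ has error
\[
O\Big(\frac{\ln\ln n}{\ln\ln\ln n}\,\err^*+\Ex\Big),
\]
where $n$ is the smaller of the numbers of groups and classes (Section~\ref{sec:upper}). No assumption is made on the data distribution or the group proportions. For noiseless labels, the factor on $\err^*$ is a constant.

\item We construct problems on which every cross-entropy minimizer loses a factor of this order (Section~\ref{sec:lower}). In particular, no constant factor holds in general.

\item We show that cross-entropy is a boundary case among the power entropies: the ratio is bounded on one side of it, and grows at least polynomially in $k$ on the other (Section~\ref{sec:other}).
\end{enumerate}

\subsection{Related Work}

\begin{table}[t]
\caption{Worst-case ratio of the error of a cross-entropy-optimal fair representation to the minimum fair error, with $m$ groups, $k$ classes, and $n=\min(m,k)$.}
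\label{tab:ratio}
\centering
\begin{tabular}{lll}
\toprule
Problem Setting & Ratio & Source\\
\midrule
Two classes & $1$ & \citet{he,strack}\\
Two groups & $O(1)$, at least $4/3$ & Theorem~\ref{thm:upper}, Example~\ref{ex:three}\\
Noiseless labels & $O(1)$ & Theorem~\ref{thm:upper}\\
General & $\Theta(\ln\ln n/\ln\ln\ln n)$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Inherent Tradeoff.}
Before the general result of \citet{xian}, the minimum error under DP had been studied with two groups~\citep{denis}, two classes~\citep{gaucher}, and noiseless labels~\citep{zhao}. Table~\ref{tab:ratio} shows that the divergence found here occurs in none of these three cases. For two classes, \citet{gaucher} prove that thresholding the optimal fair regressor gives an optimal fair classifier. \citet{he} and \citet{strack} study signals that are independent of a protected variable. A most informative such signal exists for a binary state, but not in general. That nonexistence does not tell us which losses agree, or how far apart their solutions can be.

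\paragraph{Surrogate Losses.}
The consistency of unconstrained surrogate minimization is well understood~\citep{bartlett,tewari}. The closest precedent for our first result is the theory of \citet{nguyen} and \citet{duchi}: two losses rank all quantizers alike exactly when their Bayes risks are affinely related. Our requirement concerns only the optimum under one constraint. It therefore admits a second, one-dimensional family of solutions, and we show that there are no others. \citet{song} study consistency when the error and a fairness penalty are both replaced by surrogates, which is a different objective from ours.

\section{Preliminaries}

\paragraph{Notation.}
Let $\Delta_k$ be the probability simplex in $\RR^k$, with vertices $e_1,\dots,e_k$. For nonnegative vectors, $|G|$ is the sum of the coordinates, and $G\vee G'$ and $\ln G$ are taken coordinatewise. We set $0\ln0=0$, and write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Shannon entropy is denoted by $H$, and the binary entropy function by $H_2$, both in nats. All spaces are standard Borel.

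\paragraph{Problem Setup.}
A problem is a joint distribution of an input $X$, a group $A\in[m]$, and a label $Y\in[k]$, with $m,k\ge2$. Let $w_a=\PP(A=a)>0$, and let $\mu_a$ be the distribution of $X$ in group $a$. The Bayes score is $s_a(x)=\PP(Y=\cdot\mid X=x,A=a)\in\Delta_k$, and the Bayes error is
\[
\errB=\E\big[1-\max_y s_A(X)_y\big].
\]
The problem is \textit{noiseless} if $\errB=0$.

\begin{definition}[Fair Representation]
A representation $Z$ is a randomized function of $(X,A)$. It is fair if it is independent of $A$. Its posterior and its error rate are
\[
g_Z=\PP(Y=\cdot\mid Z),\qquad \err(Z)=\E\big[1-\max_y(g_Z)_y\big].
\]
\end{definition}

A fair classifier is a fair representation with values in $[k]$, and any classifier computed from a fair representation is fair. Hence the minimum of $\err(Z)$ over fair $Z$ is the minimum error under DP, which we denote by $\err^*$. By \citet{xian}, it is attained and equals
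\[
\err^*=\min_{q:\,\operatorname{supp}(q)\subseteq\{e_1,\dots,e_k\}}\ \sum_{a\in[m]}\frac{w_a}2\,W_1(r_a,q),
\]
where $r_a$ is the distribution of $s_a(X)$ in group $a$, and $W_1$ is the Wasserstein distance under the $\ell_1$ metric.

\paragraph{Losses and Entropies.}
A loss $\ell(u,y)\in[0,\infty)$ enters only through its Bayes risk $\Phi(s)=\inf_u\sum_y s_y\ell(u,y)$, a continuous concave function on $\Delta_k$. We call any such function an \textit{entropy}. The least expected loss of a predictor based on $Z$ is
\[
R_\Phi(Z)=\E[\Phi(g_Z)].
\]
Let $R^*_\Phi$ be its infimum over fair $Z$. A fair $Z$ that attains $R^*_\Phi$ is called \textit{$\Phi$-optimal}. The 0-1 loss has $\Phi(s)=1-\max_y s_y$. Cross-entropy has $\Phi=H$, so that $R_H(Z)=H(Y\mid Z)$. Strictly proper losses have strictly concave entropies.

\section{Consistency of Training Losses}\label{sec:consistency}

In this section, we describe the choice that a loss makes under the fairness constraint, and then determine when two losses make the same choice.

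\subsection{Fair Representations as Couplings}

A coupling $\gamma$ of $\mu_1,\dots,\mu_m$ defines a representation $Z_\gamma=(X_1,\dots,X_m)$: set $X_A=X$, and draw the other coordinates from $\gamma$ conditionally on this one. In every group, $Z_\gamma$ has distribution $\gamma$. It is therefore fair, and its posterior is $\sum_a w_as_a(X_a)$. These representations suffice, as in \citet{strack}; see also \citet{carlier} for the relation between barycenters and multi-marginal transport.

\begin{lemma}\label{lem:coupling}
For every fair $Z$, there is a coupling $\gamma$ such that $R_\Phi(Z_\gamma)\le R_\Phi(Z)$ for all entropies $\Phi$. If equality holds for one strictly concave $\Phi$, then $g_Z$ and $g_{Z_\gamma}$ have the same distribution.
\end{lemma}

Training under DP thus decides which members of different groups become indistinguishable. The decision depends on the loss, even on very small problems.

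\begin{example}\label{ex:three}
Take two groups of equal weight, and let $s=(0,\frac12,\frac12)$. The Bayes score is uniform on $\{e_1,s\}$ in the first group and on $\{e_2,s\}$ in the second. Every coupling is a mixture of two matchings:
\begin{center}
\begin{tabular}{llcc}
\toprule
Matching & Posteriors & Cross-Entropy & Error\\
\midrule
$(e_1,e_2),\ (s,s)$ & $(\frac12,\frac12,0),\ (0,\frac12,\frac12)$ & $0.693$ & $1/2$\\[2pt]
$(e_1,s),\ (s,e_2)$ & $(\frac12,\frac14,\frac14),\ (0,\frac34,\frac14)$ & $0.801$ & $3/8$\\
\bottomrule
\end{tabular}
\end{center}
Here $\errB=\frac14$ and $\err^*=\frac38$. Every $H$-optimal representation has error $\frac12$, the same as always predicting class~$2$.
\end{example}

\subsection{Characterization of Consistent Losses}\label{sec:char}

\begin{definition}[DP-Consistency]
An entropy $\Phi$ is DP-consistent for an entropy $\Psi$ if, on every $k$-class problem and for every sequence of fair representations, $R_\Phi(Z_i)\to R_\Phi^*$ implies $R_\Psi(Z_i)\to R^*_\Psi$.
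\end{definition}

Write $\Phi\simeq\Psi$ if $\Phi-\Psi$ is affine. An affine term changes the risk of every representation by the same amount.

\begin{theorem}[Consistent Losses]\label{thm:char}
$\Phi$ is DP-consistent for $\Psi$ if and only if at least one of the following holds.
\begin{enumerate}
\item[(i)] $\Psi\simeq c\,\Phi$ for some $c\ge0$.
\item[(ii)] $\Phi\simeq\phi\circ t$ and $\Psi\simeq\psi\circ t$ for an affine surjection $t:\Delta_k\to[0,1]$ and concave functions $\phi,\psi$, where $\psi$ is affine on every interval on which $\phi$ is affine.
\end{enumerate}
\end{theorem}

Case (ii) contains the known positive result for binary labels. For necessity, we use two-group problems to show that differences of gradients of $\Psi$ must be parallel to those of $\Phi$. Similar triangles then force (i), unless all gradients lie on a line. The proofs for this section are in Appendix~\ref{app:consistency}.

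\begin{corollary}[Consistency for the Error Rate]\label{cor:01}
Let $k\ge3$. Then $\Phi$ is DP-consistent for the 0-1 loss if and only if $\Phi(s)\simeq c\,(1-\max_y s_y)$ for some $c>0$. If $\Phi$ is strictly concave, then for every $m\ge2$ and every choice of group weights, there is a problem on which some $\Phi$-optimal representation has error greater than $\err^*$.
\end{corollary}

The $\ell_1$ loss $\|u-e_y\|_1$ on $u\in\Delta_k$ and the multi-class hinge loss of \citet{lee} meet the condition. Cross-entropy and the squared loss do not, although either one leads to the minimum fair error when it is minimized without the constraint and then post-processed.

\section{The Price of Cross-Entropy}\label{sec:price}

We now ask how much cross-entropy can lose. Measured in accuracy, it can lose almost everything, even when fairness itself costs nothing.

\begin{proposition}\label{prop:accuracy}
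Every $H$-optimal representation has accuracy at least $(1-\errB)/m$. For every $p\in(0,\frac12)$, there is a problem with $m$ groups on which $1-\err^*=1-\errB=p$, while every $H$-optimal representation has accuracy $p/m$.
\end{proposition}

These problems have large error to begin with. A guarantee that rules out such a collapse on problems with small error must compare the two error rates. Define $\Price(m,k)$ as the least $P$ such that $\err(Z)\le P\,\err^*$ for every problem with at most $m$ groups and $k$ classes and every $H$-optimal $Z$.

\begin{theorem}[Price of Cross-Entropy]\label{thm:main}
As $n=\min(m,k)\to\infty$,
\[
\Price(m,k)=\Theta\Big(\frac{\ln\ln n}{\ln\ln\ln n}\Big).
\]
\end{theorem}

For comparison, let $\hat Y$ be the output of an optimal fair classifier. The standard relations between entropy and error~\citep{feder} give
\[
(2\ln2)\err(Z)\le H(Y\mid Z)\le H(Y\mid\hat Y)\le \err^*\ln(\ee k/\err^*).
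\]
The resulting factor is unbounded even for two groups and three classes. The next two subsections give the two halves of Theorem~\ref{thm:main}.

\subsection{The Upper Bound}\label{sec:upper}

Let $\Ex(Z)=H(Y\mid Z)-R^*_H$ be the excess cross-entropy relative to the best fair representation.

\begin{theorem}[Error Bound]\label{thm:upper}
There is an absolute constant $C$ such that, for every problem, every fair representation $Z$, and every $\Lambda\ge2$,
\begin{equation}\label{eq:upper}
\err(Z)\le C\left[\Big(1+\frac{\ln\ln(3n)}{\ln\Lambda}\Big)\err^*+\Lambda\,\errB+\Ex(Z)\right],\qquad n=\min(m,k).
\end{equation}
\end{theorem}

Since $\errB\le\err^*$, the choice $\Lambda=\max(2,\sqrt{\ln\ln(3n)})$ gives the upper bound in Theorem~\ref{thm:main}. On noiseless problems, letting $\Lambda\to\infty$ gives
\[
\err(Z)\le C\,(\err^*+\Ex(Z))
\]
for any number of groups and classes.

The proof (Appendix~\ref{app:upper}) uses the dual potentials of the coupling problem. We build a second coupling, whose tuples receive a single label from the optimal fair classifier. In either coupling, the difference between the potentials of two random groups is symmetric, so every odd function of it has mean zero. Passing from the first coupling to the second tends to raise this difference for individuals whom $Z$ misclassifies needlessly. The total rise must be offset by the errors of the optimal classifier. If an individual's label noise is at most $1/\Lambda$, the rise either takes place near the origin or spans a factor of order $\Lambda$ in magnitude. An odd function that grows like $\log_\Lambda|x|$ detects both cases. Each error of the optimal classifier lowers the difference by an amount whose relevant part is $O(\ln n)$, which produces the iterated logarithm.

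The bound is stable in two further ways, both proved in Appendix~\ref{app:reduction}. It holds for the argmax of any fair score $G\in\Delta_k$, with $\E[-\ln G_Y]-R_H^*$ in place of $\Ex(Z)$. It also holds, with an added $O(\alpha\ln(k/\alpha))$, if the distributions of $Z$ in the groups are within average total variation distance $\alpha\le\frac12$ of a common distribution.

\subsection{The Lower Bound}\label{sec:lower}

\begin{theorem}[Unbounded Ratio]\label{thm:lower}
For every integer $N\ge3$, there is a problem with $m=2^{(3N)^N}$ groups of equal weight and $k\le2m$ classes on which $\err^*>0$ and every $H$-optimal representation satisfies
\[
\err(Z)\ge\frac{N-1}2\,\err^*.
\]
\end{theorem}

The largest $N$ with $2\cdot2^{(3N)^N}\le n$ is $(1+o(1))\ln\ln n/\ln\ln\ln n$, so this completes Theorem~\ref{thm:main}.

The problem is defined on a rooted tree of depth $N$. Set $t_0=1$ and $t_j=2^{-(3N)^j}$ for $j\in[N]$, and give each node at depth $j-1$ exactly $t_{j-1}/t_j$ children. The groups are the leaves, and the classes are all the nodes. Write $a\preceq v$ if the leaf $a$ lies in the subtree of $v$. The input $X$ is uniform on the non-root nodes and independent of $A$. With $\varepsilon=1/N$, the Bayes score is
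\begin{equation}\label{eq:tree}
s_a(v)=\begin{cases}
(1-\varepsilon)\,e_{\mathrm{parent}(v)}+\varepsilon\, e_v&\text{if }a\preceq v,\\
e_v&\text{otherwise.}
\end{cases}
\end{equation}
Discarding $A$ gives the fair representation $Z=X$, which mostly errs on all $N$ nodes of each group's path. A fair classifier can instead shift its predictions cyclically along this path, and its errors then add up to less than two nodes. Cross-entropy rejects the shift, because the small probability $\varepsilon$ would be scattered over a very large number of children. Appendix~\ref{app:lower} gives a dual certificate that $Z=X$ is $H$-optimal and that all $H$-optimal representations have its error.

\subsection{Other Losses}\label{sec:other}

The power entropies $\Phi_p(s)=(1-\sum_y s_y^p)/(p-1)$ include that of the squared loss at $p=2$, and converge to $H$ as $p\to1$. Both sides of $p=1$ are elementary.

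\begin{proposition}\label{prop:power}
If $p>1$, every $\Phi_p$-optimal representation has error at most $\frac{p}{\min(1,p-1)}\err^*$. If $0<p<1$, then for every integer $L\ge2$ there is a problem with two groups and $2L+2$ classes on which $\err^*\le L^{1-1/p}$, while every $\Phi_p$-optimal representation has error at least $\frac12$.
\end{proposition}

For the squared loss this gives a factor of $2$, by the same comparison as in \citet{cover}. That comparison gives no bound in the limit $p\to1$.

\section{Further Related Work}

\paragraph{Post-Processing.}
\citet{xianzhao} extend optimal post-processing to other group criteria and to attribute-blind prediction. \citet{divol} study the relation between fair regression and binary classification in the attribute-blind setting. In experiments, \citet{cruz} find that post-processing matches or outperforms other mitigation methods. Corollary~\ref{cor:01} identifies an advantage of post-processing on multi-class problems that remains with unlimited data and model capacity.

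\paragraph{Functional Representations.}
When $X=Y$, minimizing $H(Y\mid Z)$ over fair $Z$ is the optimization problem behind the strong functional representation lemma of \citet{li}. Theorem~\ref{thm:upper} shows that its minimizers also minimize the guessing error up to a constant factor. The second coupling in our proof uses shared rejection sampling, an idea from that literature and from the rounding scheme of \citet{kleinberg}.

\section{Conclusion}

We characterized the losses that attain the inherent tradeoff of DP when minimized under the constraint, and found the order of the factor lost by cross-entropy. The loss can be substantial with two groups and three classes. The factor is unbounded, but grows far more slowly than entropy inequalities suggest.

The constant in Theorem~\ref{thm:upper} is large, and the problems in Theorem~\ref{thm:lower} are enormous. The results settle the order of growth, and leave open the exact ratio for small numbers of groups. They also concern attribute-aware representations under exact or nearly exact independence. The ratio at a fixed positive tolerance is a natural next question.

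\begin{thebibliography}{99}\small
\bibitem[Bartlett et~al.(2006)]{bartlett}
P.~L. Bartlett, M.~I. Jordan, and J.~D. McAuliffe. Convexity, classification, and risk bounds. \textit{Journal of the American Statistical Association}, 101, 2006.
\bibitem[Carlier and Ekeland(2010)]{carlier}
G.~Carlier and I.~Ekeland. Matching for teams. \textit{Economic Theory}, 42, 2010.
\bibitem[Cover and Hart(1967)]{cover}
T.~Cover and P.~Hart. Nearest neighbor pattern classification. \textit{IEEE Transactions on Information Theory}, 13, 1967.
\bibitem[Cruz and Hardt(2024)]{cruz}
A.~F. Cruz and M.~Hardt. Unprocessing seven years of algorithmic fairness. In \textit{ICLR}, 2024.
\bibitem[Denis et~al.(2021)]{denis}
C.~Denis, R.~Elie, M.~Hebiri, and F.~Hu. Fairness guarantee in multi-class classification. arXiv:2109.13642, 2021.
\bibitem[Divol and Gaucher(2024)]{divol}
V.~Divol and S.~Gaucher. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471, 2024.
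\bibitem[Duchi et~al.(2018)]{duchi}
J.~Duchi, K.~Khosravi, and F.~Ruan. Multiclass classification, information, divergence and surrogate risk. \textit{Annals of Statistics}, 46, 2018.
\bibitem[Edwards and Storkey(2016)]{edwards}
H.~Edwards and A.~Storkey. Censoring representations with an adversary. In \textit{ICLR}, 2016.
\bibitem[Feder and Merhav(1994)]{feder}
M.~Feder and N.~Merhav. Relations between entropy and error probability. \textit{IEEE Transactions on Information Theory}, 40, 1994.
\bibitem[Gaucher et~al.(2023)]{gaucher}
S.~Gaucher, N.~Schreuder, and E.~Chzhen. Fair learning with Wasserstein barycenters for non-decomposable performance measures. In \textit{AISTATS}, 2023.
\bibitem[He et~al.(2021)]{he}
K.~He, F.~Sandomirskiy, and O.~Tamuz. Private private information. arXiv:2112.14356, 2021.
\bibitem[Kleinberg and Tardos(2002)]{kleinberg}
J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. \textit{Journal of the ACM}, 49, 2002.
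\bibitem[Lee et~al.(2004)]{lee}
Y.~Lee, Y.~Lin, and G.~Wahba. Multicategory support vector machines. \textit{Journal of the American Statistical Association}, 99, 2004.
\bibitem[Li and El~Gamal(2018)]{li}
C.~T. Li and A.~El~Gamal. Strong functional representation lemma and applications to coding theorems. \textit{IEEE Transactions on Information Theory}, 64, 2018.
\bibitem[Madras et~al.(2018)]{madras}
D.~Madras, E.~Creager, T.~Pitassi, and R.~Zemel. Learning adversarially fair and transferable representations. In \textit{ICML}, 2018.
\bibitem[Nguyen et~al.(2009)]{nguyen}
X.~Nguyen, M.~J. Wainwright, and M.~I. Jordan. On surrogate loss functions and $f$-divergences. \textit{Annals of Statistics}, 37, 2009.
\bibitem[Song et~al.(2026)]{song}
C.~Song, Y.~Yang, X.~Chang, X.~Lu, and Y.~Liu. Surrogate losses for fairness-aware classification: Fisher consistency and calibration. arXiv:2611.01613, 2026.
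\bibitem[Strack and Yang(2024)]{strack}
P.~Strack and K.~H. Yang. Privacy-preserving signals. \textit{Econometrica}, 92, 2024.
\bibitem[Tewari and Bartlett(2007)]{tewari}
A.~Tewari and P.~L. Bartlett. On the consistency of multiclass classification methods. \textit{Journal of Machine Learning Research}, 8, 2007.
\bibitem[Xian et~al.(2023)]{xian}
R.~Xian, L.~Yin, and H.~Zhao. Fair and optimal classification via post-processing. In \textit{ICML}, 2023. arXiv:2211.01528.
\bibitem[Xian and Zhao(2024)]{xianzhao}
R.~Xian and H.~Zhao. A unified post-processing framework for group fairness in classification. arXiv:2405.04025, 2024.
\bibitem[Zemel et~al.(2013)]{zemel}
R.~Zemel, Y.~Wu, K.~Swersky, T.~Pitassi, and C.~Dwork. Learning fair representations. In \textit{ICML}, 2013.
\bibitem[Zhao and Gordon(2022)]{zhao}
H.~Zhao and G.~J. Gordon. Inherent tradeoffs in learning fair representations. \textit{Journal of Machine Learning Research}, 23, 2022.
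\end{thebibliography}

\newpage
\appendix

\section{Proofs for Section~\ref{sec:consistency}}\label{app:consistency}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Given $Z$, draw $X_1,\dots,X_m$ independently, with $X_a$ following the conditional distribution of $X$ given $Z$ and $A=a$. Let $\gamma$ be their joint distribution. Because $Z$ is independent of $A$, we have $X_a\sim\mu_a$ and
\[
g_Z=\E\Big[\sum_a w_as_a(X_a)\Bigm| Z\Big].
\]
Both claims follow from Jensen's inequality and its equality case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
We prove sufficiency, then necessity.

\paragraph{Sufficiency.}
Case (i) is immediate. In case (ii), let $T=t(s_A(X))$, let $Q_a$ be its quantile function in group $a$, and put $Q=\sum_a w_aQ_a$. The within-group rank $U$ of $T$, with ties broken at random, is uniform on $[0,1]$ in every group. So $U$ is fair, and $t(g_U)=Q(U)$.

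Let $Z$ be fair and $c\in(0,1)$. The event $\{t(g_Z)>c\}$ has the same probability $p$ in every group. Therefore
\[
\E(t(g_Z)-c)^+=\E\big[(T-c)\one[t(g_Z)>c]\big]\le\int_{1-p}^1(Q(u)-c)\,du\le\E(Q(U)-c)^+ .
\]
Let $d_Z(c)\ge0$ be the difference between the two ends. It is $1$-Lipschitz in $c$. By Jensen's inequality, it is at most $d_{Z_0}(c)$, where $Z_0$ is a constant representation.

Up to an affine term, $\phi(t)=\int(\min(t,c)-tc)\,\lambda_\phi(dc)$, where $\lambda_\phi=-\phi''$ is a nonnegative measure on $(0,1)$. The mean of $t(g_Z)$ does not depend on $Z$, so
\[
R_\Phi(Z)-R_\Phi(U)=\int d_Z\,d\lambda_\phi,
\]
and likewise for $\Psi$. Thus $U$ is optimal for both entropies. If $R_\Phi(Z_i)\to R^*_\Phi$, the Lipschitz bound forces $d_{Z_i}\to0$ at every point of the support of $\lambda_\phi$. By hypothesis, this contains the support of $\lambda_\psi$. Since $\int d_{Z_0}\,d\lambda_\psi<\infty$, dominated convergence gives $R_\Psi(Z_i)\to R^*_\Psi$.

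\paragraph{Necessity.}
We work in the affine hull of $\Delta_k$. Let $o$ be the center of the simplex, and let $x,y$ be interior points. Consider two groups with weights $1-w$ and $w$, whose Bayes scores are uniform on
\[
\Big\{\frac{x-wo}{1-w},\ \frac{y-wo}{1-w}\Big\}\qquad\text{and}\qquad\Big\{o,\ o+\frac uw\Big\}.
\]
For $w$ small enough, these points lie in $\Delta_k$ for all sufficiently small tangent vectors $u$. The two matchings have posteriors $\{x+u,y\}$ and $\{x,y+u\}$. By Lemma~\ref{lem:coupling}, the better matching is optimal. Consistency therefore implies
\begin{equation}\label{eq:cross}
\Phi(x+u)-\Phi(x)\le\Phi(y+u)-\Phi(y)\implies\Psi(x+u)-\Psi(x)\le\Psi(y+u)-\Psi(y).
\end{equation}

Let $\mathcal D$ be the set of interior points at which both functions are differentiable. It has full measure. For $x,y\in\mathcal D$, letting $u\to0$ along a ray shows that $\langle\nabla\Phi(x)-\nabla\Phi(y),u\rangle<0$ implies $\langle\nabla\Psi(x)-\nabla\Psi(y),u\rangle\le0$. Hence, whenever $\nabla\Phi(x)\ne\nabla\Phi(y)$,
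\begin{equation}\label{eq:parallel}
\nabla\Psi(x)-\nabla\Psi(y)=c_{xy}\big(\nabla\Phi(x)-\nabla\Phi(y)\big)\quad\text{for some }c_{xy}\ge0.
\end{equation}
Both functions are locally Lipschitz in the interior and continuous on $\Delta_k$, so identities between gradients on $\mathcal D$ can be integrated. There are three cases.

Suppose that $\nabla\Phi(\mathcal D)$ does not lie on a line. If three points have noncollinear gradients, then summing \eqref{eq:parallel} around the triangle shows that its three coefficients are equal. Fix such a triangle, with common coefficient $c$. Any gradient $\nabla\Phi(x)$ lies off at least one of the three lines through its sides, and so forms a nondegenerate triangle with that side. It follows that $\nabla\Psi-c\nabla\Phi$ is constant on $\mathcal D$, which gives (i).

Suppose that $\nabla\Phi(\mathcal D)$ lies on a line with direction $v$ and contains two distinct points. Every gradient differs from at least one of them, so by \eqref{eq:parallel}, $\nabla\Psi(\mathcal D)$ lies on a parallel line. Thus $\Phi\simeq\phi\circ t$ and $\Psi\simeq\psi\circ t$, where $t$ is $\langle v,\cdot\rangle$ rescaled to have range $[0,1]$. Let $\phi$ be affine on an open interval $J$, and take $x,y\in\mathcal D$ with $t(x),t(y)\in J$. The left side of \eqref{eq:cross} then holds with equality for all small $u$. Applying \eqref{eq:cross} in both orders gives $\nabla\Psi(x)=\nabla\Psi(y)$. So $\psi$ is affine on $J$, which gives (ii).

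Finally, if $\nabla\Phi$ is constant, the last argument applies to all $x,y\in\mathcal D$. Then $\Psi$ is affine, and (i) holds with $c=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:01}]
For $k\ge3$, the gradients of $\Psi(s)=1-\max_y s_y$ are not collinear in any neighborhood of $o$. This excludes case (ii), as well as $c=0$.

For the second claim, divide the groups into two nonempty blocks, and give all groups in a block the same distribution. The optimal risks are then those of the two-block problem, and its couplings remain fair. Whatever the block weights, the problems used for \eqref{eq:cross} exist for all $x,y$ in a small ball around $o$. If all their $\Phi$-optimal representations had error $\err^*$, the preceding proof would give $\Psi\simeq c\,\Phi$ on this ball, with $c>0$. This contradicts strict concavity.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

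We reduce to a finite problem, bound its dual potentials, construct the second coupling, and then compare the two couplings.

\subsection{Reduction to a Finite Problem}\label{app:reduction}

\begin{lemma}\label{lem:pinsker}
If $T$ is a representation and $G\in\Delta_k$ is a function of $T$, then
\[
\PP\big(\argmax_y G_y\ne Y\big)\le4\err(T)+8\big(\E[-\ln G_Y]-H(Y\mid T)\big).
\]
\end{lemma}

\begin{proof}
The last difference equals $\E\KL(g_T\|G)$. Fix $T$, and let $\delta=1-\max_y(g_T)_y$. The conditional error is at most $4\delta$ if $\delta\ge\frac14$, or if $G$ selects the top class of $g_T$. Otherwise, that class has probability above $\frac34$ under $g_T$ and at most $\frac12$ under $G$. Pinsker's inequality then gives $\KL(g_T\|G)\ge\frac18$.
\end{proof}

\begin{lemma}\label{lem:finite}
It suffices to prove Theorem~\ref{thm:upper} when $\Lambda\ge200$, the input $X$ takes finitely many values and is independent of $A$, $Z=X$, and some optimal fair classifier is deterministic.
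\end{lemma}

\begin{proof}
The bound for $\Lambda=200$ implies those for $2\le\Lambda\le200$, with a larger $C$. Replacing $Z$ by the cell containing $g_Z$ in a fine finite partition of $\Delta_k$ preserves fairness, does not lower the error, and raises $H(Y\mid Z)$ by an arbitrarily small amount. So we may assume that $Z$ takes finitely many values.

Let $W$ consist of $Z$, the output of an optimal fair classifier, and the output of a Bayes classifier. Form $T=(W_1,\dots,W_m)$ by setting $W_A=W$ and drawing each other $W_a$ independently from the distribution of $W$ given $Z$ and $A=a$. Then $T$ is fair, takes finitely many values, and determines $Z$.

Consider the problem $(T,A,Y)$. Its representations are also representations of the original problem, and both classifiers are deterministic functions of $(T,A)$. So it has the same $\err^*$ and $\errB$, and the excess cross-entropy of $T$ in it is at most $\Ex(Z)$. Moreover, $H(Y\mid Z)-H(Y\mid T)\le\Ex(Z)$, because $T$ is fair. Lemma~\ref{lem:pinsker} with $G=g_Z$ gives $\err(Z)\le4\err(T)+8\Ex(Z)$. The bound for $T$ therefore implies the bound for $Z$.
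\end{proof}

The two extensions stated after Theorem~\ref{thm:upper} follow similarly. For a fair score $G$, apply the theorem to $Z=G$, and Lemma~\ref{lem:pinsker} with $T=G$. For an approximately fair $Z$, a maximal coupling in each group gives a fair $\tilde Z$ with $\PP(\tilde Z\ne Z)\le\alpha$. Then $\err(Z)\le\err(\tilde Z)+\alpha$. Conditioning on the indicator of $\tilde Z\neq Z$ gives
\[
H(Y\mid\tilde Z)\le H(Y\mid Z)+H_2(\alpha)+\alpha\ln k.
\]

From now on we work in the setting of Lemma~\ref{lem:finite}. Let $\nu$ be the distribution of $X$, assumed to have full support, and let $h_a(x)$ be the deterministic optimal fair classifier. Define
\[
g(x)=\sum_a w_as_a(x),\qquad \delta(x)=1-g(x)_{y^*(x)},\qquad \eta_a(x)=1-s_a(x)_{h_a(x)},
\]
where $y^*(x)$ is a top class of $g(x)$. Put $B(x)=\ln(1/\delta(x))$ when $\delta(x)>0$. Then $\E[\delta(X)]=\err(Z)$ and $\E[\eta_A(X)]=\err^*$.

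\subsection{Dual Potentials}

By Lemma~\ref{lem:coupling}, $R^*_H$ is the value of a finite linear program over couplings. Linear programming duality gives functions $u_a$ with $\sum_a w_a\E_\nu[u_a]=R_H^*$ and
\begin{equation}\label{eq:dual}
\sum_a w_au_a(x_a)\le H\Big(\sum_a w_as_a(x_a)\Big)\quad\text{for all }(x_1,\dots,x_m),
\end{equation}
with equality on the support of an optimal coupling. For nonzero $G\in\RR^k_{\ge0}$, define
\[
F_a(G)=\max_x\big\{u_a(x)+\langle s_a(x),\ln G\rangle\big\}\in[-\infty,\infty).
\]
This function is nondecreasing in $G$, and $F_a(cG)=F_a(G)+\ln c$ for $c>0$. Combining \eqref{eq:dual} with Gibbs' inequality $H(s)+\langle s,\ln G\rangle\le\ln|G|$ yields
\begin{equation}\label{eq:gibbs}
\sum_a w_aF_a(G)\le\ln|G|.
\end{equation}
Let $G^0\in\Delta_k$ be the posterior of a tuple for which \eqref{eq:dual} is tight. Then $\sum_a w_aF_a(G^0)=0$. Subtracting $F_a(G^0)$ from $u_a$ changes none of the weighted sums, so we may assume that $F_a(G^0)=0$ for every $a$. Lastly, define
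\[
\xi_a(x)=u_a(x)+\langle s_a(x),\ln g(x)\rangle,\qquad\rho(x)=-\sum_a w_a\xi_a(x).
\]
These are finite, and they satisfy $\xi_a(x)\le F_a(g(x))$, $\rho(x)\ge0$, and $\E[\rho(X)]=\Ex(Z)$.

\begin{lemma}\label{lem:tails}
Fix $x$, omit it from the notation, and let $A\sim w$. For every $G$,
\begin{equation}\label{eq:host}
\E\big(F_A(G)-\xi_A\big)^+\le\ln|G\vee g|+\rho .
\end{equation}
Moreover, $\PP(|\xi_A|>7)\le2\ee^{-6}+\rho$, and if $\delta>0$, then
\[
\PP\big(\xi_A\notin[-B-7,\ (s_A)_{y^*}B+7]\big)\le3\ee^{-6}\delta+\rho .
\]
\end{lemma}

\begin{proof}
Since $\max(F_a(G),\xi_a)\le F_a(G\vee g)$, \eqref{eq:host} follows from \eqref{eq:gibbs}. Taking $G=\ee^{-r}G^0$ and applying Markov's inequality gives
\[
\PP(\xi_A<-r-1)\le\ee^{-r}+\rho .
\]
We use this with $r=6$ and with $r=B+6$.

For the upper tails, $F_a(G)^+\le F_a(G\vee G^0)$ gives $\E F_A(G)^+\le|G|$, and hence $\PP(F_A(G)>1)\le|G|$. The choice $G=\ee^{-6}g$ shows that $\PP(\xi_A>7)\le\ee^{-6}$. Next, let $G$ be $\ee^{-6}g$ with coordinate $y^*$ multiplied by $\delta$. Then $|G|\le2\ee^{-6}\delta$ and $F_a(G)\ge\xi_a-6-(s_a)_{y^*}B$, which gives the remaining tail.
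\end{proof}

\subsection{A Coupling That Agrees With the Optimal Classifier}

Call a pair $(a,x)$ \textit{good} if $\eta_a(x)\le\frac14$, and \textit{bad} otherwise. By fairness, $q_y=\nu\{x:h_a(x)=y\}$ does not depend on $a$. Define
\[
\beta_{ay}=\nu\{x:h_a(x)=y,\ (a,x)\text{ is bad}\},\qquad\beta_a=\sum_y\beta_{ay},\qquad\beta=\sum_a w_a\beta_a\le4\err^* .
\]
Draw a label $\hat Y\sim q$, then $V$ uniformly from $(0,q_{\hat Y})$. Independently, draw an i.i.d.\ sequence $X^{(1)},X^{(2)},\dots$ from $\nu$. Denote all of this randomness by $\Omega$.

For each group $a$, let $J_a$ be the first index $j$ such that $h_a(X^{(j)})=\hat Y$ and $(a,X^{(j)})$ has the required type. The required type is bad if $V<\beta_{a\hat Y}$, and good otherwise. Then $J_a$ is almost surely finite, and $X_a=X^{(J_a)}$ has distribution $\nu$. Define
\[
\theta=\sum_a w_a\one[V<\beta_{a\hat Y}],\qquad
\Gamma'_y=\frac\theta k+\one[y\ne\hat Y]\sum_a w_as_a(X_a)_y,\qquad \Gamma=e_{\hat Y}+\Gamma'.
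\]
Note that $\Gamma\ge\sum_a w_as_a(X_a)$ coordinatewise, and $\E|\Gamma'|=\beta+\err^*\le5\err^*$.

Now draw $A,A'\sim w$, independently of each other and of $\Omega$, and set $X=X_A$. Because every $X_a$ has distribution $\nu$, the pair $(A,A')$ is also independent of $X$. Below, $g,\delta,B,y^*,\rho,\xi_a$ are evaluated at $X$, and we write $S=s_A(X)$ and $\eta=\eta_A(X)$. The events ``good'' and ``bad'' refer to $(A,X)$. Set
\[
\chi_a=u_a(X_a)+\langle s_a(X_a),\ln\Gamma\rangle,\qquad D_a=\chi_a-\xi_a .
\]
Each $\chi_a$ is a function of $\Omega$ with finitely many values, all finite. For $a=A$, the potentials cancel:
\begin{equation}\label{eq:DA}
D_A=\langle S,\ln\Gamma-\ln g\rangle .
\end{equation}
Let $\E'$ and $\PP'$ denote expectation and probability over $A'$ given $(\Omega,A)$. Since $\chi_a-r\le F_a(\ee^{-r}\Gamma)$, \eqref{eq:host} gives
\begin{equation}\label{eq:DAprime}
\E'(D_{A'}-r)^+\le\ln|g\vee\ee^{-r}\Gamma|+\rho
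\end{equation}
for every real $r$, which may depend on $(\Omega,A)$. The next two lemmas bound $D_A$ from below.

\begin{lemma}\label{lem:good}
On the good event, let $L=\ln(1/g_{\hat Y})$. There is $\zeta\ge0$ such that, on this event, $D_A\ge(1-2\eta)L-\zeta$, and
\[
\E[\zeta;\good]\le\frac{\err(Z)}{200}+7\err^*.
\]
\end{lemma}

\begin{proof}
On the good event, $g_{\hat Y}>0$. The term $y=\hat Y$ of \eqref{eq:DA} is at least $(1-\eta)L$. For the other terms, apply $\ln r\le\lambda r+\ln(1/\lambda)$ with $r=g_y/\Gamma_y$ and $\lambda=g_{\hat Y}\exp(-q_{\hat Y}J_A)/400$. This proves the first claim with
\[
\zeta=\eta\ln400+\eta\,q_{\hat Y}J_A+\frac W{400},\qquad
W=g_{\hat Y}\exp(-q_{\hat Y}J_A)\sum_{y\ne\hat Y:\,S_y>0}\frac{S_yg_y}{\Gamma_y}.
\]
To bound $W$, average over $A$ and collect the groups by their index $J_a$. For every $j$ and $y$, we have $\sum_{a:J_a=j}w_as_a(X_a)_y\le\Gamma_y$. Hence
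\[
\E[W\mid\Omega]\le\sum_{j\ge1}\exp(-q_{\hat Y}j)\,g(X^{(j)})_{\hat Y}\big(1-g(X^{(j)})_{\hat Y}\big).
\]
Since $q\sum_{j\ge1}\ee^{-qj}\le1$ for $q>0$, it follows that
\[
\E W\le\E\sum_y g_y(1-g_y)\le\E[1-(1-\delta)^2]\le2\err(Z).
\]

Next, condition on $A=a$, $\hat Y=y$, and the good event, which together have probability $w_a(q_y-\beta_{ay})$. Then $J_a$ is geometric with mean $1/(q_y-\beta_{ay})$, and is independent of $X_a$. Therefore
\[
\E[\eta\,q_{\hat Y}J_A;\good]=\sum_{a,y:\,q_y>\beta_{ay}}w_aq_y\,\E[\eta\mid A=a,\hat Y=y,\good]\le\err^*,
\]
because conditioning on $\eta\le\frac14$ can only lower the mean of $\eta$. Finally, $\ln400<6$.
\end{proof}

Given an ordering of the groups, let $\omega_a$ be the total weight of the groups up to and including $a$. For any ordering, $\PP(\omega_A\le r)\le r$ for all $r\ge0$.

\begin{lemma}\label{lem:bad}
The groups can be ordered so that $\Theta=(-D_A-\ln(1/\omega_A))^+$ satisfies
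\[
\E[\ee^\Theta;\bad]\le(1+n^2)\beta.
\]
\end{lemma}

\begin{proof}
If $n=m$, order the groups by increasing weight, so that $\omega_a\le mw_a$. Since $\Gamma\ge w_AS$, \eqref{eq:DA} gives $D_A\ge\ln w_A+\KL(S\|g)\ge\ln w_A$. Hence $\ee^\Theta\le m$.

If $n=k$, order the groups by decreasing $\beta_a$. On the bad event, $\theta>0$, and $\Gamma_y\ge\theta/k$ gives $D_A\ge\ln(\theta/k)$. Hence $\ee^\Theta\le1+k\omega_A/\theta$. Let $\theta_*(v)=\sum_a w_a\one[v<\beta_a]$. On the bad event, $V<\beta_{A\hat Y}\le\beta_A$, so the ordering ensures that $\omega_A\le\theta_*(V)$. Given $(\hat Y,V)$, the bad event has probability $\theta$. Also, $(\hat Y,V)$ has density $1$ on $\{(y,v):0<v<q_y\}$. Therefore
\[
\E[\omega_A/\theta;\bad]\le\sum_y\int_0^{q_y}\theta_*(v)\,dv\le k\beta.\qedhere
\]
\end{proof}

\subsection{Comparing the Two Couplings}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use the ordering of Lemma~\ref{lem:bad}, and let $\tau=\ln(1/\min(\omega_A,\omega_{A'}))$. Define an odd, increasing function $\sigma$ by
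\[
\sigma(x)=\int_0^x\Big(\one[|v|\le18]+\frac1{(|v|+1+\tau/\Lambda)\ln\Lambda}\Big)\,dv .
\]
It is $2$-Lipschitz, and depends on $(A,A')$ symmetrically. Its derivative is even and nonincreasing in $|v|$. So, among intervals of a given length, its increment is nonincreasing in the distance of the midpoint from $0$.

Put $\Xi=\xi_A-\xi_{A'}$. Exchanging $A$ and $A'$ conditionally on $X$ shows that $\E\sigma(\Xi)=0$. Exchanging them conditionally on $\Omega$ shows that $\E\sigma(\chi_A-\chi_{A'})=0$. Hence
\begin{equation}\label{eq:zero}
\E I=0,\qquad\text{where }I=\sigma(\Xi+D_A-D_{A'})-\sigma(\Xi).
\end{equation}
Abbreviate $K=(1+\ln\ln(3n)/\ln\Lambda)\err^*+\Ex(Z)$. All constants hidden by $O(\cdot)$ below are absolute.

\paragraph{Bad Pairs.}
We have $D_A^-\le\tau+\Theta$. The increment of $\sigma$ over an interval of this length is at most
\[
36+\frac2{\ln\Lambda}\ln\Big(1+\frac{\tau+\Theta}{1+\tau/\Lambda}\Big)\le36+\frac{2\ln(1+\Lambda+\Theta)}{\ln\Lambda}\le40+\frac{2\ln(1+\Theta)}{\ln\Lambda}.
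\]
Thus $-I\le40+2\ln(1+\Theta)/\ln\Lambda+2D_{A'}^+$. By \eqref{eq:DAprime} with $r=0$, we have $\E'D_{A'}^+\le1+|\Gamma'|+\rho$. By Lemma~\ref{lem:bad} and Jensen's inequality,
\[
\E[\ln(1+\Theta);\bad]\le\beta\ln\big(1+\ln(1+n^2)\big)\le\beta\ln(2\ln(3n)).
\]
Since $\PP(\bad)=\beta\le4\err^*$, we conclude that $-\E[I;\bad]\le O(K)$.

\paragraph{Good Pairs.}
Let $d=(1-2\eta)L\ge L/2$ and $M=d-D_{A'}$. By Lemma~\ref{lem:good},
\[
I\ge\sigma(\Xi+M^+)-\sigma(\Xi)-2M^--2\zeta .
\]
We have $0\le\ee^{-d}-g_{\hat Y}=\ee^{-d}(1-\ee^{-2\eta L})\le2\eta L\ee^{-L/2}\le2\eta$. So $|g\vee\ee^{-d}\Gamma|\le1+2\eta+|\Gamma'|$, and \eqref{eq:DAprime} with $r=d$ gives
\[
\E'M^-\le2\eta+|\Gamma'|+\rho .
\]
Combining these bounds with \eqref{eq:zero} and the estimate for bad pairs, we obtain
\begin{equation}\label{eq:gain}
\E\big[\sigma(\Xi+M^+)-\sigma(\Xi);\good\big]\le\frac{\err(Z)}{100}+O(K).
\end{equation}
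The integrand is nonnegative. It remains to show that it is at least a constant on an event whose probability is comparable to $\err(Z)$.

\paragraph{Avoidable Errors.}
Let $\mathcal A$ be the event that $\eta\le1/\Lambda$ and $\hat Y\ne y^*$. It is contained in the good event, and on it, $0<g_{\hat Y}\le\min(\delta,\frac12)$.

The classifiers $y^*$ and $h$ have errors $\err(Z)$ and $\err^*$, so they disagree with probability at least $\err(Z)-\err^*$. When $\eta\le\frac12$, the label $\hat Y$ is a Bayes prediction and $\eta$ is the conditional Bayes error. Markov's inequality therefore gives $\PP(\eta>1/\Lambda)\le2\err^*+\Lambda\errB$. Hence
\[
\PP(\mathcal A)\ge\err(Z)-3\err^*-\Lambda\errB .
\]
Let $\mathcal G$ be the part of $\mathcal A$ on which
\begin{enumerate}
\item[(a)] $D_{A'}\le\frac12$;
\item[(b)] $|\xi_{A'}|\le7$ and $\omega_{A'}\ge\ee^{-7}$;
\item[(c)] $-B-7\le\xi_A\le S_{y^*}B+7$ and $\omega_A\ge\ee^{-7}\delta$.
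\end{enumerate}
By \eqref{eq:DAprime} with $r=-2$ and Markov's inequality,
\[
\PP'\big(D_{A'}>\tfrac12\big)\le\tfrac25\big(\ln(1+\ee^2)+|\Gamma'|+\rho\big)\le0.851+|\Gamma'|+\rho .
\]
By Lemma~\ref{lem:tails}, condition (b) fails with probability at most $2\ee^{-6}+\ee^{-7}+\rho\le0.006+\rho$ given $(\Omega,A)$. By the same lemma, given $X$ with $\delta>0$, condition (c) fails with probability at most $(3\ee^{-6}+\ee^{-7})\delta+\rho\le0.01\delta+\rho$. It follows that
\begin{align}
\PP(\mathcal G)&\ge0.14\,\PP(\mathcal A)-0.01\err(Z)-\E|\Gamma'|-3\Ex(Z)\notag\\
&\ge0.13\err(Z)-\Lambda\errB-O(K).\label{eq:PG}
\end{align}

On $\mathcal G$, we have $L\ge\max(B,\ln2)$ and $M\ge(1-2/\Lambda)L-\frac12$. Since $\Lambda\ge200$, this gives $M\ge L/4\ge\max(B/4,\frac16)$. Also, $S_{y^*}\le\eta\le1/\Lambda$, so
\[
\Xi\le14+B/\Lambda,\qquad \Xi+M\ge-15-2B/\Lambda,\qquad\tau\le B+7 .
\]
With $r=15+2B/\Lambda$, the interval $[\Xi,\Xi+M]$ meets $[-r,r]$. The increment of $\sigma$ over it is therefore at least $\sigma(r+M)-\sigma(r)$.

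If $B\le\Lambda$, then $r\le17$, and the first term in the definition of $\sigma$ contributes at least $\frac16$. If $B>\Lambda$, then $r+1+\tau/\Lambda\le20B/\Lambda$, and the second term contributes at least
\[
\frac1{\ln\Lambda}\ln\Big(1+\frac{B/4}{20B/\Lambda}\Big)\ge\frac{\ln(\Lambda/80)}{\ln\Lambda}\ge\frac16 .
\]
So the left side of \eqref{eq:gain} is at least $\PP(\mathcal G)/6$. Together with \eqref{eq:PG}, this gives
\[
\Big(\frac{0.13}6-\frac1{100}\Big)\err(Z)\le O(K+\Lambda\errB),
\]
which is \eqref{eq:upper}.
\end{proof}

\section{Remaining Proofs for Section~\ref{sec:price}}\label{app:lower}

In each construction below, the training entropy is strictly concave and has a unique optimal coupling. By Lemma~\ref{lem:coupling}, every optimal representation then has the same error as that coupling.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider the problem \eqref{eq:tree}. It has $m=1/t_N$ groups and $k=\sum_{j=0}^N1/t_j\le2m$ classes. For a node $v$ at depth $j$, write $t_v=t_j$. This is the total weight of the groups $a\preceq v$.

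\paragraph{Error Rates.}
The posterior given $X=v$ puts mass $(1-\varepsilon)t_v<\frac12$ on the parent of $v$, and the rest on $v$. The weights $t_v$ sum to $1$ at each depth, so
\[
\err(X)=\frac{N(1-\varepsilon)}{k-1}=\frac{N-1}{k-1}.
\]
Define a classifier as follows. If $a\not\preceq v$, let $h_a(v)=v$. If $a\preceq v$, let $h_a(v)$ be the parent of $v$, except that $h_a(v)=a$ when $v$ has depth $1$. Each $h_a$ permutes the non-root nodes, so $h$ is fair. Hence
\[
0<\errB\le\err^*\le\frac{1+(N-1)\varepsilon}{k-1}<\frac2{k-1}.
\]
It remains to show that the diagonal coupling $X_1=\dots=X_m$ is the unique $H$-optimal coupling.

\paragraph{Dual Certificate.}
For each non-root node $v$, define
\[
\alpha_v=\frac{H_2((1-\varepsilon)t_v)}{1-t_v},\qquad u_a(v)=\alpha_v\one[a\not\preceq v].
\]
Since $H_2(t)\le2\sqrt t$ and $N\ge3$, we have $0\le\alpha_v\le3\cdot2^{-3N/2}\le\varepsilon/2$. We claim that every tuple $(x_a)_a$, with posterior $g=\sum_a w_as_a(x_a)$, satisfies
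\[
\sum_a w_au_a(x_a)\le H(g),
\]
with equality exactly when the tuple is constant. The expectation of the left side is the same under all couplings, so the claim proves the theorem.

Constant tuples give equality by the definition of $\alpha_v$. Conversely, put $\xi_a=u_a(x_a)+\langle s_a(x_a),\ln g\rangle$, and suppose that $\sum_a w_a\xi_a\ge0$. We show that the tuple is constant.

Let $v$ be a top class of $g$, and let $\delta=1-g_v$. Then $\delta\le-\ln g_v\le H(g)\le\varepsilon/2$. No score puts more than $1-\varepsilon$ on the root, so $v$ is not the root. Write $t=t_v$. No score of a group $a\preceq v$ puts more than $1-\varepsilon$ on $v$. Therefore
\[
\varepsilon t\le\delta\le\frac\varepsilon2\le\frac16,\qquad\ln\frac{1-\delta}\delta>1 .
\]

First let $a\not\preceq v$. If $x_a=v$, then $\xi_a=\alpha_v+\ln(1-\delta)$. Otherwise, $s_a(x_a)$ puts no mass on $v$, and $\xi_a\le\varepsilon/2+\ln\delta$ is strictly smaller.

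Now let $a\preceq v$. Put $\xi^0=(1-\varepsilon)\ln\delta+\varepsilon\ln(1-\delta)$, and let $\kappa\le\delta$ be the total mass of $g$ on the children of $v$. There are three possibilities.
\begin{itemize}
\item If $x_a=v$, then the parent of $v$ has positive mass at most $\delta-\kappa$. Hence
\[
\xi_a-\xi^0\le(1-\varepsilon)\ln(1-\kappa/\delta)\le-\kappa .
\]
\item If $x_a$ is the child $c$ of $v$ with $a\preceq c$, then $g_c>0$ and
\[
\xi_a-\xi^0\le\varepsilon\ln(g_c\delta^{-N})\le\varepsilon(g_c\delta^{-N}-1)\le g_c\delta^{-N}-\kappa .
\]
\item Otherwise, $s_a(x_a)$ puts no mass on $v$, and
\[
\xi_a-\xi^0\le\frac\varepsilon2-\varepsilon\ln\frac{1-\delta}\delta<-\frac\varepsilon2\le-\kappa .
\]
\end{itemize}
The groups below any one child of $v$ have total weight $t^{3N}$. Summing over all groups gives
\[
0\le\sum_a w_a\xi_a\le\Big[(1-t)\big(\alpha_v+\ln(1-\delta)\big)+t\xi^0\Big]-\kappa\big(t-t^{3N}\delta^{-N}\big).
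\]
With $p=(1-\varepsilon)t$, the bracket equals $H_2(p)+p\ln\delta+(1-p)\ln(1-\delta)$, which is nonpositive. Since $\delta\ge\varepsilon t\ge t^2$, we have $t^{3N}\delta^{-N}\le t^N<t$. Thus $\kappa=0$, which excludes the second possibility. None of the strict inequalities above can occur either. So $x_a=v$ for every $a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:accuracy}]
By Lemma~\ref{lem:coupling}, the posterior of an $H$-optimal representation is distributed as $\sum_a w_as_a(X_a)$ under some coupling. Its largest coordinate is at least
\[
\max_a\big(w_a\max_y s_a(X_a)_y\big)\ge\frac1m\sum_a w_a\max_y s_a(X_a)_y.
\]
Taking expectations proves the first claim.

For the second, let $X$ and $A$ be independent and uniform on $\mathbb Z_m$. The classes consist of $\mathbb Z_m$ and $m$ further disjoint blocks of size $L\ge m(1-p)/p$. Let $b_x$ be the uniform distribution on block $x$, and set
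\[
s_a(x)=p\,e_{x+a}+(1-p)\,b_x .
\]
The Bayes classifier $x+a$ is fair and has accuracy $p$. The posterior of a tuple $(x_a)_a$ has entropy
\[
H_2(p)+(1-p)\ln L+p\,H(x_A+A)+(1-p)H(x_A).
\]
The pair $(x_A+A,x_A)$ determines $A$, so the last two terms sum to at least $p\ln m+(1-2p)H(x_A)$. Constant tuples attain $p\ln m$, and no others do. The diagonal coupling is therefore the unique optimum, and its accuracy is $p/m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
For $p>1$ and $\delta=1-\max_y s_y$,
\[
\min(1,p-1)\,\delta\le1-(1-\delta)^{p-1}\le1-\sum_y s_y^p\le1-(1-\delta)^p\le p\delta .
\]
Apply the lower bound to a $\Phi_p$-optimal representation, and the upper bound to an optimal fair classifier.

For $p<1$, let $\varepsilon=L^{1-1/p}$. Take classes $1$ and $2$, and two further disjoint blocks of size $L$ with uniform distributions $b_1,b_2$. There are two groups of equal weight, with scores $(1-\varepsilon)e_i+\varepsilon b_j$. Here $i$ is uniform on $\{1,2\}$, with $j=i$ in the first group and $j\ne i$ in the second. Predicting $i$ is fair and has error $\varepsilon$.

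Put $P=(1-\varepsilon)^p<1$, and note that $L^{1-p}\varepsilon^p=1$. The sum $\sum_y g_y^p$ equals $P+2^{1-p}$ when the groups are matched by $i$, and $2^{1-p}P+1$ when they are matched by $j$. The latter is strictly smaller, so matching by $j$ is the unique optimal coupling. No class then has posterior probability above $\frac12$.
\end{proof}

\end{document}
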